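\documentclass[runningheads]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,enumerate}

\def\natnum{{\mathbb N}}
\def\proof{\noindent{\bf Proof.}\enspace}
\def\qed{~~\hbox{\hskip 1pt \vrule width 4pt height 8pt depth 1.5pt\hskip 1pt}}
\spnewtheorem{thm}{Theorem}{\bf }{\it }
\spnewtheorem{cor}[thm]{Corollary}{\bf }{\it }
\spnewtheorem{lem}[thm]{Lemma}{\bf }{\it }
\spnewtheorem{defn}[thm]{Definition}{\bf }{\rm }

\newcommand{\Part}{\ensuremath{\mathit{Part}}}
\newcommand{\BCf}{\ensuremath{\mathit{BC}^*}}
\newcommand{\Cons}{\ensuremath{\mathit{Cons}}}
\newcommand{\Approx}{\ensuremath{\mathit{Approx}}}
\newcommand{\WeakApprox}{\ensuremath{\mathit{WeakApprox}}}
\newcommand{\FinApprox}{\ensuremath{\mathit{FinApprox}}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\range}{\mathit{range}}
\newcommand{\pad}{\mathit{pad}}

\begin{document}

\title{Combining \BCf\ Learning with Approximation and Partial Learning}
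\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{\BCf\ Learning, Approximation and Partial Learning}
\institute{}
\maketitle

\begin{abstract}
In inductive inference, a \BCf\ learner must almost always conjecture a
finite variant of the target, but it need never be exactly right. A partial
learner must return infinitely often to one correct index and to no other
index, but its remaining conjectures may be arbitrarily poor. Gao, Stephan
and Zilles (ALT 2015) proved that the class of recursive functions has a
learner which meets both criteria and also approximates the target. They
left open whether every \BCf\ learnable class of r.e.\ languages has a
learner which is both \BCf\ and partial.

The present work answers this question positively, by a theorem which also
contains their result on functions. Every \BCf\ learner can be effectively
converted into one that is at once \BCf, partial and weakly approximate.
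This holds for all partial-recursive targets with a total recursive
extension, and so for r.e.\ languages as well as for recursive functions.
It is further determined when consistency can be added. Finally, weak
approximation cannot be replaced by approximation, even for classes which
are known to be approximately learnable.
\end{abstract}

\section{Introduction}

\noindent
In the model of Gold \cite{Gold}, a learner reads a growing list of examples
of a recursively enumerable (r.e.) language and has to settle on one correct
index for it. Two classical relaxations give up different parts of this
demand. A \emph{\BCf\ learner} \cite{CL,CS} may change its mind forever,
provided that almost all of its conjectures have only finitely many errors.
A \emph{partial learner} \cite{OSW} has to single out a correct index by
making it the only one which is output infinitely often. A third relaxation
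is due to Fulk and Jain \cite{FJ}. Their \emph{approximate} learners are
eventually correct at each single argument and, from some time on, correct
on a whole infinite set of arguments.

Gao, Stephan and Zilles \cite[Theorem 7]{GSZ} showed that one learner can
meet all three criteria on the class of recursive functions. For languages
they distinguished \emph{approximate} learning, where the infinite set
depends on the target only, from \emph{weakly approximate} learning, where it
may depend on the text as well. They proved that every \BCf\ learnable class
has a weakly approximate learner \cite[Theorem 17]{GSZ}; that learner,
however, need be neither \BCf\ nor partial. They also made \BCf\ learners
partial under each of three extra assumptions: that the number of errors has
a fixed bound, that a correct index is output at least once, or that some
index is output infinitely often \cite[Theorems 34, 35 and 38]{GSZ}. Whether
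this can be done without any such assumption is the open problem with which
their paper ends.

The main result of this paper, Theorem~\ref{main}, removes the assumptions
and achieves the three criteria together. In particular, for classes of r.e.\
languages,
\[
   \BCf \;=\; \BCf\Part \;=\; \WeakApprox\BCf\Part .
\]
The new learner is obtained effectively from the given one. The theorem is
proved for all partial-recursive functions that have a total recursive
extension, so the theorem of \cite{GSZ} on recursive functions is a special
case of it. That case is itself extended to all partial-recursive functions
with cofinite domain.

The proof has two independent parts. Sections~\ref{sec:lang}
and~\ref{sec:func} make a \BCf\ learner weakly approximate.
Section~\ref{sec:fin}, which by itself solves the open problem, makes it
partial without losing any set on which it is almost always correct. The
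idea is to consult a block of past conjectures and to let a candidate index
decide only where these conjectures disagree. Wrong candidates are then
harmless, while a correct candidate is eventually reproduced without error.

Two further results describe how far one can go. Consistency can be added
exactly when the class is consistently partially learnable. Approximation in
the stronger sense can be had exactly when some \BCf\ learner already
provides it, and this may fail for a class that is both \BCf\ learnable and
approximately learnable. Figure~\ref{fig:1} shows the resulting picture.

Related questions arise in the theory of language generation begun by
Kleinberg and Mullainathan \cite{KM}. Kleinberg and Wei
\cite[Theorem 3.1]{KW} gave an algorithm whose guesses are almost always
subsets of the target and infinitely often equal to it. Generators which miss
only finitely many elements of the target are studied in \cite{CP,KMV}. Those
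algorithms use a list of the candidate languages together with membership
queries or stronger information. Here the class need not have an effective
list, its members need not be recursive, and all learners are recursive.

\begin{figure}[t]
\[
\begin{array}{ccl}
\Approx\BCf & = & \Approx\BCf\Part
   \quad\mbox{\footnotesize(Cor \ref{corpart})}\\[1mm]
\big\downarrow\rlap{\footnotesize\ Thm \ref{sep}} & & \\[1mm]
\Approx\cap\BCf & & \\[1mm]
\big\downarrow\rlap{\footnotesize\ \cite[Prop 12]{GSZ}} & & \\[1mm]
\BCf & = & \BCf\Part \;=\; \WeakApprox\BCf\Part
   \quad\mbox{\footnotesize(Cor \ref{corlang})}
\end{array}
\]
\caption{Criteria for classes of r.e.\ languages. Arrows denote proper
inclusions.}\label{fig:1}
\end{figure}

\section{Preliminaries}

\noindent
Unexplained notions from recursion theory are as in Rogers \cite{Rog}. Fix an
acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial-recursive
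functions on $\natnum=\{0,1,\ldots\}$ and a recursive bijective pairing
function $\langle\cdot,\cdot\rangle$. Let $W_e=\dom(\varphi_e)$ and
$G_e=\{\langle x,y\rangle:\varphi_e(x)=y\}$. The finite parts of these sets
enumerated within $s$ steps are $W_{e,s}$ and $G_{e,s}$. The function $\pad$
is recursive, one-one and satisfies $\varphi_{\pad(e,d)}=\varphi_e$.

Intervals such as $[a,b]$ and $(a,\infty)$ consist of natural numbers. One
writes $A=^*B$ if the symmetric difference $A\triangle B$ is finite. A family
$R_0,R_1,\ldots$ is \emph{uniformly recursive} if ``$x\in R_b$'' is decidable
in $x$ and $b$. A partial-recursive function is \emph{extendable} if some
total recursive function extends it.

A \emph{text} for a set $L$ is an infinite sequence $T$ over
$\natnum\cup\{\#\}$ in which exactly the numbers in $L$ occur. Its prefix of
length $t$ is $T[t]$, and $\range(\sigma)$ is the set of numbers in a
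sequence $\sigma$. A text for a partial function is a text for its graph. The
\emph{canonical text} for a total function $f$ is
$\langle 0,f(0)\rangle,\langle 1,f(1)\rangle,\ldots$. Results of \cite{GSZ}
are numbered as in the arXiv version.

\section{Learning}\label{sec:learning}

\noindent
A \emph{learner} is a recursive function from finite sequences over
$\natnum\cup\{\#\}$ to indices. To treat functions and languages together,
the criteria are stated for a partial-recursive target $\psi$. The set of
errors of a partial function $\theta$ is
\[
   \Err(\theta)=\{x:\theta(x)\neq\psi(x)\},
\]
where two undefined values are equal and an undefined value differs from
every number.

\begin{defn}\label{defmain}
Let $M$ be a learner, $T$ a text for $\psi$ and $\theta_t=\varphi_{M(T[t])}$.
A set $S$ is a \emph{set of agreement} for $M$ on $T$ if
$S\cap\Err(\theta_t)=\emptyset$ for almost all $t$.
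\begin{enumerate}[(i)]
\item \cite{CL,CS} $M$ \BCf\ learns $\psi$ on $T$ if $\Err(\theta_t)$ is
finite for almost all $t$.
\item \cite{OSW} $M$ \emph{partially} (\Part) learns $\psi$ on $T$ if exactly
one index is output infinitely often and this is an index of $\psi$.
\item \cite{GSZ} $M$ \emph{finitely approximately} (\FinApprox) learns $\psi$
on $T$ if every finite set is a set of agreement.
\item \cite{GSZ} $M$ \emph{weakly approximately} (\WeakApprox) learns $\psi$
on $T$ if (iii) holds and there is an infinite set of agreement.
\end{enumerate}
$M$ learns a class under one of these criteria if it does so on every text
for every member of the class.
\begin{enumerate}[(i)]\setcounter{enumi}{4}
\item \cite{GSZ} $M$ \emph{approximately} (\Approx) learns a class if it
\FinApprox\ learns the class and, for each member, some infinite set is a set
of agreement on all texts for that member.
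\end{enumerate}
\end{defn}

\noindent
Sets of agreement are closed under subsets and finite unions, so (iv) and (v)
are equivalent to the formulations by finite variants in
\cite[Definition 8]{GSZ}. On the canonical text for a total function, (iv) is
approximate learning in the sense of Fulk and Jain \cite[Proposition 5]{GSZ}.
Juxtaposed names, as in $\BCf\Part$, ask for a single learner that meets all
the criteria named. Each name also stands for the collection of classes
learnable under it.

For a target language $L$ the definitions are the same, with $W_e\triangle L$
as the set of errors of the index $e$. A language learner $M$ is
\emph{consistent} (\Cons) if $\range(\sigma)\subseteq W_{M(\sigma)}$ for all
$\sigma$ \cite{Ang}.

Languages can be regarded as extendable functions. Let $\psi_L$ be $0$ on $L$
and undefined elsewhere. Texts for $L$ and for $\psi_L$ translate into each
other symbol by symbol. A conjecture $W_e$ for $L$ effectively gives the
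conjecture $\psi_{W_e}$ for $\psi_L$, with the same errors. Conversely, for
the target $\psi_L$ one has $W_e\triangle L\subseteq\Err(\varphi_e)$, so the
indices output for $\psi_L$ serve unchanged for $L$. Hence the
transformations of function learners given below apply to language learners
too.

\section{Weakly Approximate \BCf\ Learning of Languages}\label{sec:lang}

\noindent
Although almost every conjecture of a \BCf\ learner has only finitely many
errors, the errors of different conjectures may together cover $\natnum$. The
next theorem repairs this. It even places an infinite set of agreement inside
each infinite member of a prescribed uniformly recursive family, as will be
needed for functions. The checkpoints in its proof adapt the times of
progress used in \cite[Theorem 7]{GSZ}. The final choice of an element that
appears earliest is related to the use of record values in
\cite[Theorem 13]{GSZ}.

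\begin{thm}\label{sets}
Let $R_0,R_1,\ldots$ be uniformly recursive. There is an algorithm which,
from explicitly listed finite sets $E_0\subseteq\ldots\subseteq E_t$ and
indices of r.e.\ sets $A_0,\ldots,A_t$, computes an index of an r.e.\ set
$D_t\supseteq E_t$ such that the following holds. If $L=\bigcup_t E_t$ is
r.e.\ and $A_t=^*L$ for almost all $t$, then
\begin{enumerate}[(i)]
\item $D_t=^*L$ for almost all $t$;
\item each $x$ lies in $D_t\triangle L$ for only finitely many $t$;
\item each infinite $R_b$ has an infinite subset $S$ such that
$D_t\cap S=L\cap S$ for almost all $t$.
\end{enumerate}
\end{thm}

\proof
Fix $n_0$ such that $A_t=^*L$ for all $t\geq n_0$; this number is used in the
verification only. The first step of the construction controls false
elements and the second step controls missing elements.

\smallskip\noindent\emph{Step 1.}
Each $i=\langle a,b\rangle$ has a finite or infinite sequence of
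\emph{checkpoints}. The first is $0$. The one following a checkpoint $c$ is
the least $x>c$ with $x\in R_b$ and $E_c\subseteq W_{a,x}$, if there is such
an $x$. If $i$ has infinitely many checkpoints then $L\subseteq W_a$, and the
converse holds when $R_b$ is infinite. The first checkpoint above $t$ depends
only on sets $E_c$ with $c\leq t$. Thus $E_0,\ldots,E_t$ suffice to decide,
for any $x$, whether $i$ has a checkpoint in $(t,x]$.

For $k\leq t$, let $B_{k,t}$ consist of all $x>t$ such that
\begin{itemize}
\item $x\in A_k\cap A_{k+1}\cap\ldots\cap A_t$, and
\item $x\in W_a$ for every $\langle a,b\rangle\leq k$ which has a checkpoint
in $(t,x]$.
\end{itemize}
Let $B_t=E_t\cup B_{0,t}\cup\ldots\cup B_{t,t}$. An r.e.\ index of $B_t$ can
be computed from the input.

First, $B_t=^*L$ for almost all $t$. Indeed, $B_t\subseteq E_t\cup A_t$. For
large $t$, every $\langle a,b\rangle\leq n_0$ with a checkpoint above $t$ has
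infinitely many checkpoints and hence satisfies $L\subseteq W_a$. Then
$B_{n_0,t}$ contains $L\cap A_{n_0}\cap\ldots\cap A_t\cap(t,\infty)$, which
is a finite variant of $L$.

Second, let $W_a=L$, let $R_b$ be infinite and let $C\subseteq R_b$ be the
infinite set of positive checkpoints of $i=\langle a,b\rangle$. Then
\begin{equation}\label{eq:check}
   B_t\cap C\subseteq L\quad\mbox{for almost all }t.
\end{equation}
To see this, let $k<i$ and $m=\max\{k,n_0\}$. For $t\geq m$ one has
$B_{k,t}\subseteq A_m\cap(t,\infty)$, and this is a subset of $L$ for large
$t$. There are only finitely many such $k$. If $k\geq i$ and
$x\in B_{k,t}\cap C$, then $x$ itself is a checkpoint of $i$ in $(t,x]$, so
$x\in W_a=L$.

\smallskip\noindent\emph{Step 2.}
For $k=\langle a,b\rangle$ and $n\geq k$, let
\[
   V_{k,n}=R_b\cap(n,\infty)\cap B_k\cap B_{k+1}\cap\ldots\cap B_n .
\]
Let $v_{k,n}$ be the first element in a fixed effective enumeration of
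$V_{k,n}$, obtained from the input up to time $n$; it is undefined if
$V_{k,n}=\emptyset$. For fixed $k$ the sets $V_{k,n}$ decrease with $n$.
Moreover,
\begin{equation}\label{eq:V}
   \mbox{for each $k$,}\quad V_{k,n}\subseteq L\quad\mbox{for almost all }n,
\end{equation}
because some $m\geq k$ has $B_m=^*L$, and
$V_{k,n}\subseteq B_m\cap(n,\infty)$ for $n\geq m$.

Say that $(k,n)$ is \emph{released at time $t$} if, for some $n'\in(n,t]$,
the computation of $v_{k,n'}$ halts within $t$ steps with a value in $E_t$.
This is decidable from the input. Define
\[
   D_t=B_t\cup\{v_{k,n}: k\leq n\leq t,\ V_{k,t}\neq\emptyset,\
   (k,n)\mbox{ is not released at time }t\}.
\]
The condition $V_{k,t}\neq\emptyset$ is r.e.\ and implies that $v_{k,n}$ is
defined. So an index of $D_t$ can be computed.

\smallskip
Condition (i). The set $D_t$ is a finite variant of $B_t$.

Condition (ii). Each $x\in L$ is in almost all $E_t$. Let $x\notin L$. Then
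$x\notin B_t$ for $t\geq x$. An equation $x=v_{k,n}$ implies $k\leq n<x$, so
it holds for only finitely many pairs $(k,n)$. Consider one of them. If some
$V_{k,t}$ is empty then so are all later ones. Otherwise, by (\ref{eq:V}),
some $v_{k,n'}$ with $n'>n$ is in $L$, and $(k,n)$ is released at almost all
times. In both cases the pair puts $x$ into only finitely many $D_t$.

Condition (iii). Let $R_b$ be infinite. Suppose first that $R_b\cap L$ is
finite. Take $C$ as in (\ref{eq:check}) and $t_0$ such that
$B_t\cap C\subseteq L$ for all $t\geq t_0$. Obtain $S$ from $C-L$ by deleting
the finitely many $v_{k,n}$ with $n<t_0$. Then $S$ is infinite. It meets no
$B_t$ with $t\geq t_0$. Since $v_{k,n}\in B_n$, it contains no $v_{k,n}$ at
all. Hence $D_t\cap S=\emptyset=L\cap S$ for $t\geq t_0$.

Suppose now that $R_b\cap L$ is infinite. Choose $k=\langle a,b\rangle$ so
large that $B_t=^*L$ for all $t\geq k$. Then every $V_{k,n}$ is nonempty. Let
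\[
   S=R_b\cap L\cap\bigcap_{t\geq k}D_t .
\]
It suffices to show that $S$ is unbounded. Let $m\geq k$ be any number so
large that $v_{k,n}\in L$ for all $n\geq m$. Let $u$ be least such that $E_u$
contains some $v_{k,n}$ with $n\geq m$. Fix such an $n$, put $v=v_{k,n}$ and
consider any $t\geq k$.
\begin{itemize}
\item If $t\leq n$ then $v\in V_{k,n}\subseteq B_t$.
\item If $t\geq u$ then $v\in E_t$.
\item If $n<t<u$ then $(k,n)$ is not released at time $t$, by the choice
of $u$.
\end{itemize}
In each case $v\in D_t$. Thus $v\in S$ and $v>m$.~\qed

\medskip\noindent
For a \BCf\ language learner $M$, take $E_t=\range(T[t])$, $A_t=W_{M(T[t])}$
and $R_b=\natnum$ for all $b$. The learner conjecturing $D_t$ is then both
\BCf\ and weakly approximate.

\section{Weakly Approximate \BCf\ Learning of Functions}\label{sec:func}

\noindent
A conjecture for a partial function has to get the domain and the values
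right on one and the same infinite set. The next lemma deals with the values.
Its method of choosing a program separately for each argument goes back to
Harrington's proof that the recursive functions are \BCf\ learnable
\cite{CS}. The use of running times as points of agreement follows
\cite[Theorem 7]{GSZ}, which builds on \cite{FJ}. What matters here is that
the data may have gaps and that these points come from one uniformly
recursive family.

Given a text $T$ for a partial function, let $\delta_t$ be the finite
function with graph $\range(T[t])$. On inputs that do not describe a function
the learners below output a fixed index.

\begin{lem}\label{values}
There are a uniformly recursive family $R_0,R_1,\ldots$ and a learner $P$
with the following property. Let $T$ be a text for an extendable $\psi$, let
$d$ be the least index of a total extension of $\psi$, and let
$\pi_t=\varphi_{P(T[t])}$. Then $R_d$ is infinite and there is a $c$ such
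that, for every $t\geq c$, the equation $\pi_t(x)=\varphi_d(x)$ holds for
almost all $x$ and for all $x\in R_d$ with $x\geq c$.
\end{lem}

\proof
The least element of $R_i$ is $0$. The element following $r$ is the least
$s>r$ such that $\varphi_i(0),\ldots,\varphi_i(r)$ all halt within $s$ steps,
if there is such an $s$. The family is uniformly recursive, and $R_i$ is
infinite iff $\varphi_i$ is total.

Call $i$ \emph{eligible} for $(t,x)$ if $R_i$ meets $[\min\{t,x\},x]$ and
there is no $y\in\dom(\delta_t)$ for which $\varphi_i(y)$ halts within $t$
steps with a value other than $\delta_t(y)$. This is decidable from $T[t]$.
Let $\pi_t(x)=\varphi_i(x)$ for the least eligible $i$, and let $\pi_t(x)$ be
undefined if there is none.

For each $i<d$, either $R_i$ is finite or $\varphi_i$ is total and differs
from $\psi$ somewhere on $\dom(\psi)$. So there is a $c$ such that no $i<d$
is eligible when $t,x\geq c$. The index $d$ is eligible whenever $x\in R_d$,
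and also whenever $x\geq\min\{r\in R_d:r\geq t\}$. The claim follows.~\qed

\begin{thm}\label{weak}
From any learner $M$ one can effectively construct a learner $O$ such that,
whenever $M$ \BCf\ learns an extendable $\psi$ on a text $T$, the learner $O$
both \BCf\ learns and weakly approximately learns $\psi$ on $T$.
\end{thm}

\proof
Take the family $R_0,R_1,\ldots$ and $\pi_t$, $d$, $c$ from
Lemma~\ref{values}. Apply Theorem~\ref{sets} to this family with
$L=\dom(\psi)$, $E_t=\dom(\delta_t)$ and $A_t=W_{M(T[t])}$. On $T[t]$, let
$O$ output an index of
\[
   \theta_t(x)=\begin{cases}
   \delta_t(x) & \mbox{if }x\in E_t,\\
   \pi_t(x) & \mbox{if }x\in D_t-E_t,\\
   \mbox{undefined} & \mbox{otherwise.}
   \end{cases}
\]
Every $x\in L$ is in almost all $E_t$, and every $x\notin L$ is outside
almost all $D_t$. So $O$ is finitely approximate on $T$. Since $\varphi_d$
extends $\psi$,
\[
   \Err(\theta_t)\subseteq(D_t\triangle L)\cup
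   \{x:\pi_t(x)\neq\varphi_d(x)\}.
\]
Let $S\subseteq R_d$ be the infinite set given by Theorem~\ref{sets}(iii).
For almost all $t$ the right-hand side is finite and disjoint from
$S\cap[c,\infty)$. Thus $O$ is \BCf\ on $T$ and has an infinite set of
agreement.~\qed

\section{Combining Partial Learning With \BCf\ Learning}

\noindent
This section adds partial learning to each of the three forms of approximate
\BCf\ learning.

\subsection{Finitely Approximate Learning}\label{sec:fin}

\noindent
The following lemma is the testing and padding technique of Osherson, Stob
and Weinstein \cite{OSW}, in essentially the form used for
\cite[Theorem 35]{GSZ}. A proof is included because its details are needed
later.

\begin{lem}\label{select}
Let $h_t$ be the output of a given learner on $T[t]$. From $T[t]$ one can
compute numbers $k_t\leq t$ and $c_t$ such that the following holds whenever
$T$ is a text for $\psi$ and some $h_k$ is an index of $\psi$:
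\begin{enumerate}[(a)]
\item each $k$ with $\varphi_{h_k}\neq\psi$ equals $k_t$ for only finitely
many $t$;
\item the least $k$ with $\varphi_{h_k}=\psi$ equals $k_t$ for infinitely
many $t$;
\item the learner which outputs $\pad(h_{k_t},\langle k_t,c_t\rangle)$ on
$T[t]$ partially learns $\psi$ on $T$.
\end{enumerate}
\end{lem}

\proof
Position $k$ is \emph{confirmed} for the first time at time $k$. If $t>k$ and
$p$ is the last time before $t$ at which $k$ was confirmed, then $k$ is
confirmed at time $t$ iff
\[
   \range(T[p])\subseteq G_{h_k,t}\quad\mbox{and}\quad
   G_{h_k,p}\subseteq\range(T[t]).
\]
If this happens infinitely often then $p$ is unbounded and
$\varphi_{h_k}=\psi$. Conversely, if $\varphi_{h_k}=\psi$ then for each $p$
both inclusions hold for all large $t$, so $k$ is confirmed infinitely often.
Let $k_t$ be the least position confirmed at time $t$. This gives (a) and
(b).

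Let $c_t=|\{u<t:k_u<k_t\}|$ and let $k^*$ be the position in (b). Along the
times with $k_t=k^*$ the number $c_t$ is eventually constant. For $k>k^*$,
each pair $(k,c)$ equals $(k_t,c_t)$ only finitely often, by (b). The same
holds for $k<k^*$, by (a). As $\pad$ is one-one, (c) follows.~\qed

\medskip\noindent
The lemma does not apply directly to a \BCf\ learner, which may never output
a correct index. The next theorem overcomes this obstacle. Its target need
not be extendable.

\begin{thm}\label{transfer}
From any learner $O$ one can effectively construct a learner $N$ such that
the following holds whenever $O$ both \BCf\ learns and finitely approximately
learns a partial-recursive $\psi$ on a text $T$:
\begin{enumerate}[(i)]
\item $N$ partially learns $\psi$ on $T$;
\item $N$ \BCf\ learns $\psi$ on $T$;
\item every set of agreement for $O$ on $T$ is a set of agreement for $N$
on $T$.
\end{enumerate}
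\end{thm}

\proof
Let $\theta_t=\varphi_{O(T[t])}$. Apply Lemma~\ref{select} to the list
$h_t=t$ of all indices. This gives numbers $k_t\leq t$ among which some index
of $\psi$ occurs infinitely often, while each index of another function
occurs only finitely often. Define $\eta_t$ by letting $\eta_t(x)=y$ iff at
least one of the following holds:
\begin{enumerate}[(A)]
\item $\theta_i(x)=y$ for all $i\in[k_t,t]$;
\item $\varphi_{k_t}(x)=y$ and $\theta_i(x)=y$ for some $i\in[k_t,t]$.
\end{enumerate}
Each clause yields at most one value, and if both yield a value then the two
values are equal. Both clauses are r.e. Hence $\eta_t$ is a partial-recursive
function, and an index of it can be computed from $T[t]$.

Suppose that all $\theta_i$ with $i\in[k_t,t]$ are correct at $x$. If
$\psi(x)$ is defined then (A) yields this value; otherwise neither clause
yields a value. Therefore
\begin{equation}\label{eq:err}
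   \Err(\eta_t)\subseteq\bigcup_{i\in[k_t,t]}\Err(\theta_i).
\end{equation}
Next it is shown that
\begin{equation}\label{eq:exact}
   \mbox{if $\varphi_k=\psi$, then $\eta_t=\psi$ for almost all $t$ with
   $k_t=k$.}
\end{equation}
Fix $j\geq k$ such that $\Err(\theta_j)$ is finite. As $O$ is finitely
approximate, $\Err(\theta_j)\cap\Err(\theta_t)=\emptyset$ for almost all
$t\geq j$. Take such a $t$ with $k_t=k$, and any $x$. Both $j$ and $t$ lie in
$[k_t,t]$, and at least one of $\theta_j,\theta_t$ is correct at $x$. If
$\psi(x)$ is defined then (B) yields this value. If $\psi(x)$ is undefined
then (A) fails because one of $\theta_j(x),\theta_t(x)$ is undefined, and (B)
fails because $\varphi_k(x)$ is undefined. This proves (\ref{eq:exact}).

In particular, some $\eta_t$ equals $\psi$. Apply Lemma~\ref{select} a second
time, now to the indices of $\eta_0,\eta_1,\ldots$, and let $N$ be the
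learner in part (c). Then (i) holds.

For (ii) and (iii), let $S$ be any set of agreement for $O$, possibly empty.
Call a function \emph{good} if its set of errors is finite and disjoint from
$S$. Choose $m$ such that $\theta_i$ is good for all $i\geq m$. By
(\ref{eq:err}), $\eta_t$ is good whenever $k_t\geq m$. Each of the finitely
many $k<m$ either occurs only finitely often as $k_t$ or is an index of
$\psi$, in which case (\ref{eq:exact}) applies. Hence almost all $\eta_t$ are
good. The finitely many exceptions differ from $\psi$, so by
Lemma~\ref{select}(a) the learner $N$ selects them only finitely often. Thus
almost all conjectures of $N$ are good.~\qed

\medskip\noindent
The first equation below answers the open question of \cite{GSZ}.

\begin{cor}\label{corpart}
For classes of r.e.\ languages, and also for arbitrary classes of
partial-recursive functions,
\[
   \BCf=\FinApprox\BCf\Part\quad\mbox{and}\quad
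   \Approx\BCf=\Approx\BCf\Part.
\]
\end{cor}

\proof
As in \cite[Proposition 24]{GSZ}, a \BCf\ learner becomes finitely
approximate, and stays \BCf, if its conjecture on $T[t]$ is changed to agree
with $\delta_t$ on $[0,t]$, including where $\delta_t$ is undefined.
Theorem~\ref{transfer} then gives the first equation. It gives the second one
directly, since a set of agreement common to all texts for a target is
preserved on each of them.~\qed

\subsection{Weakly Approximate Learning}

\noindent
The two constructions now combine into the main result.

\begin{thm}\label{main}
From any learner $M$ one can effectively construct a learner $N$ with the
following property. Let the target be an r.e.\ language or an extendable
partial-recursive function, and let $T$ be a text on which $M$ \BCf\ learns
it. Then on $T$, (i) $N$ is a \BCf\ learner, (ii) $N$ is a partial learner
and (iii) $N$ is a weakly approximate learner of the target.
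\end{thm}

\proof
For function learners, obtain $O$ from $M$ by Theorem~\ref{weak} and $N$ from
$O$ by Theorem~\ref{transfer}. All finite sets and some infinite set are sets
of agreement for $O$ on $T$, and hence for $N$. For language learners, apply
this through the translation in Section~\ref{sec:learning}.~\qed

\begin{cor}\label{corlang}
A class of r.e.\ languages is $\WeakApprox\BCf\Part$ learnable iff it is
\BCf\ learnable.
\end{cor}

\noindent
Restricted to total functions and their canonical texts, the next corollary
is \cite[Theorem 7]{GSZ}.

\begin{cor}\label{corfunc}
The class of all partial-recursive functions with cofinite domain is
$\WeakApprox\BCf\Part$ learnable.
\end{cor}

\proof
Such a function is extendable and is a finite variant of each of its total
extensions. So the learner $P$ of Lemma~\ref{values} \BCf\ learns the class,
and Theorem~\ref{main} applies.~\qed

\medskip\noindent
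A class of languages is $\Cons\Part$ learnable iff it is contained in a
uniformly recursive family \cite[Theorem 18]{GSZ13}. The next theorem shows
that this is the only obstacle to adding consistency to
Corollary~\ref{corlang}. It generalises the positive part of
\cite[Proposition 12]{GSZ}, which concerns the class of cofinite sets.
Intersections of consistent candidates, like the sets $Z_t$ in the proof, are
also used in language generation \cite{KW2}.

\begin{thm}\label{cons}
A class of r.e.\ languages is $\Cons\WeakApprox\BCf\Part$ learnable iff it is
both $\Cons\Part$ learnable and \BCf\ learnable.
\end{thm}

\proof
Necessity is clear. For sufficiency, let the class be contained in the
uniformly recursive family $L_0,L_1,\ldots$. Let $T$ be a text for a member
$L$, let $d$ be least with $L_d=L$, and let $E_t=\range(T[t])$. Let $D_t$ be
the conjecture on $T[t]$ of a $\WeakApprox\BCf$ learner for the class, which
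exists by Theorem~\ref{sets}. Obtain $k_t$ by applying Lemma~\ref{select} to
indices of $L_0,L_1,\ldots$, and put
\[
   Z_t=\bigcap\{L_i:i\leq k_t,\ E_t\subseteq L_i\},\qquad
   H_t=Z_t\cup\bigcap_{i\in[k_t,t]}D_i ,
\]
where an empty intersection is $\natnum$. On every input,
$E_t\subseteq Z_t\subseteq H_t$. A decision procedure for $Z_t$ and an r.e.\
index $h_t$ of $H_t$ can be computed from $T[t]$.

For almost all $t$ one has $k_t\geq d$. Then $Z_t\subseteq L$, and so every
error of $H_t$ is an error of some $D_i$ with $i\in[k_t,t]$. Now fix
$k\geq d$ and let $t$ be large with $k_t=k$. Every $L_i$ with $i\leq k$ that
contains $E_t$ then contains $L$, whence $Z_t=L$. Also
$D_k\cap\ldots\cap D_t\subseteq L$, because some fixed $D_j$ with $j\geq k$
has finitely many errors and $D_t$ shares none of them. Thus $Z_t=H_t=L$;
taking $k=d$ shows that this happens infinitely often. As in the proof of
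Theorem~\ref{transfer}, it follows that almost all $H_t$ are finite variants
of $L$ and that every set of agreement for the $D_t$ is one for the $H_t$.

Finally, run the construction of Lemma~\ref{select} on $h_0,h_1,\ldots$, but
replace the test for confirming position $k$ at a time $t>k$ by
\[
   E_t\subseteq Z_k\quad\mbox{and}\quad W_{h_k,p}\subseteq E_t .
\]
Position $k$ is now confirmed infinitely often iff $Z_k=H_k=L$, and such a
position exists. So the same padding gives a partial learner that selects
each incorrect $H_k$ only finitely often. This learner is therefore \BCf\ and
weakly approximate. On any input, each position $k$ confirmed at time $t$,
including $k=t$, satisfies $E_t\subseteq H_k$. Hence the learner is
consistent.~\qed

\subsection{Approximate Learning}

\noindent
The class of cofinite sets is \BCf\ learnable but has no approximate learner
\cite[Proposition 12]{GSZ}, so the word ``weakly'' cannot be deleted from
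Theorem~\ref{main}. One might still hope to delete it for classes that do
have an approximate learner. The class separating \Approx\ from
$\Approx\Part$ in \cite[Theorem 29]{GSZ} does not decide this, as it is not
\BCf\ learnable. The next theorem gives a negative answer. The last step of
its proof is the argument used in \cite{GSZ} for the cofinite sets.

\begin{thm}\label{sep}
There is a class of infinite, coinfinite recursive sets which is \BCf\
learnable and \Approx\ learnable, but neither $\Approx\Part$ learnable nor
$\Approx\BCf$ learnable.
\end{thm}

\proof
Let $M_0,M_1,\ldots$ be an effective list of all partial-recursive learners.
For each $e$ one builds strings $\sigma_0,\sigma_1,\ldots$, where $\sigma_0$
consists of the single number $e$. Write $b_k=\max(\range(\sigma_k))$. Stage
$k$ is as follows.
\begin{enumerate}
\item Let $U_k$ be the text consisting of $\sigma_k$ followed by the even
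numbers above $b_k$ in ascending order.
\item Search for a prefix $\tau_k$ of $U_k$ extending $\sigma_k$ and a number
$x_k>\max(\range(\tau_k))$ such that $M_e(\tau_k)$ is defined and
$x_k\in W_{M_e(\tau_k)}$.
\item If these are found, let $\sigma_{k+1}$ be $\tau_k$ followed by all
numbers in $(b_k,x_k+1]$ other than $x_k$.
\end{enumerate}
Let $L_e$ be the union of the ranges of all $\sigma_k$ that get defined; it
is r.e.\ uniformly in $e$. If some stage $k$ never ends, put $\range(U_k)$
into the class $\mathcal C$. Otherwise
$L_e=[e,\infty)-\{x_0,x_1,\ldots\}$ with $b_k<x_k<b_{k+1}$ for all $k$. In
this case put into $\mathcal C$ the set $L_e$ and all sets $L_e-\{w\}$ with
$w>e$. Every set contributed by $e$ is recursive, infinite and coinfinite,
and has minimum $e$.

The class is \Approx\ learnable. As in \cite[Proposition 11]{GSZ}, the
learner conjectures the set of data seen so far, and the complement of the
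target is a set of agreement on every text.

The class is \BCf\ learnable. On data with minimum $e$ and maximum $m$, the
learner conjectures the union of $L_e$ and the set of all even $x$ such that
the construction for $e$ produces no $b_k\geq m$ within $x$ steps. On a text
for a member of $\mathcal C$, the value $e$ stabilises and $m$ tends to
infinity. If all stages for this $e$ end, the conjecture is a finite variant
of $L_e$. If stage $k$ never ends and $m>b_k$, it is a finite variant of the
set of even numbers. In both cases it is a finite variant of the target.

Now suppose that $M_e$ is an $\Approx\Part$ learner for $\mathcal C$. If
stage $k$ for $e$ never ended, $M_e$ would infinitely often conjecture the
infinite set $\range(U_k)$ on $U_k$, and the search would succeed. So all
stages end and $L_e\in\mathcal C$. Let $S$ be an infinite set of agreement
for $M_e$ on all texts for $L_e$. The strings $\tau_k$ are longer and longer
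prefixes of one such text, and $M_e(\tau_k)$ is wrong at $x_k$. Hence $S$
contains only finitely many $x_k$, and $S\cap L_e$ is infinite.

Build another text for $L_e$ by repeating the following step. Given the
current prefix $\rho$, choose $w\in S\cap L_e$ with $w>e$ and
$w\notin\range(\rho)$. Extend $\rho$ along a text for $L_e-\{w\}$ until $M_e$
conjectures a set without $w$. This must happen, since $M_e$ finitely
approximates $L_e-\{w\}$. Then append the least element of $L_e$ not yet
listed. On the resulting text for $L_e$, infinitely many conjectures have an
error in $S$, a contradiction.

Thus $\mathcal C$ is not $\Approx\Part$ learnable. By
Corollary~\ref{corpart} it is not $\Approx\BCf$ learnable either.~\qed

\section{Conclusion}

\noindent
The combination of \BCf\ learning, partial learning and approximation, known
before for the class of recursive functions, was shown to be available for
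every \BCf\ learnable class of r.e.\ languages or extendable functions,
provided that the infinite set of agreement may depend on the text. This
solves the open problem of Gao, Stephan and Zilles, and the proviso cannot be
removed. Two questions are not settled here. The first is whether
extendability is needed for part (iii) of Theorem~\ref{main}; by
Corollary~\ref{corpart} it is not needed for parts (i) and (ii). The second
is whether every class of languages that is both $\Approx\Part$ learnable and
\BCf\ learnable is $\Approx\BCf\Part$ learnable.

\end{document}
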